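\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\done}{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
{\Large\bf What screening can detect in ultra-high dimensional\\[2pt] partially linear additive models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A screening procedure, iterative or not, can get started only if the response depends on a few active covariates taken alone. We determine when this happens in additive models. A family of sets of active covariates, closed under taking subsets, is the family of sets independent of the response in some additive model if and only if no two of its members cover the active set. In particular, the response of a linear model with $2D+1$ Cauchy covariates can be independent of every $D$ of them, whereas components with lighter tails always leave one covariate visible.

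We then find the sample size that screening requires. Suppose the components have $q$ moments, $1<q\le2$, total size $B$ and joint importance at least $\omega$. An iterated correlation rank procedure retains every active covariate, and a second step separates linear from nonlinear effects, with a sample of order $(B/\omega)^{q/(q-1)}\log p$. The error law is arbitrary and no marginal signal is assumed. This order is optimal in a class that contains marginal, conditional and iterative screening and forward regression. For that class, the required sample size is at least exponential in $B/\omega$ when $q=1$, and no sample size suffices when $q<1$.
\end{abstract}

\section{Introduction}

Consider $n$ independent observations from the additive model
\begin{equation}\label{model}
Y=f(X)+\varepsilon,\qquad f(X)=\sum_{j=1}^p f_j(X_j),
\end{equation}
where $\varepsilon$ is independent of $X$ and $p$ may grow exponentially with $n$. Each component is zero, linear or nonlinear. The task is to find the active set $\cA=\{j:f_j\ne0\}$ and the type of each active component. The usual first step is the sure independence screening of Fan and Lv (2008), which Fan et al.\ (2011) carried over to additive models. Li et al.\ (2012), He et al.\ (2013) and J.~Zhang et al.\ (2017) used ranks or quantiles to protect screening against heavy tails. Kazemi et al.\ (2017) ranked the covariates by the covariance between a marginal spline fit and the ranks of the response, and then classified the retained components by the method of Lian et al.\ (2015).

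The guarantees for such marginal methods assume that every active covariate has a marginal signal. This can fail through cancellation; see Genovese et al.\ (2009) and B\"uhlmann et al.\ (2010). Kazemi et al.\ (2017) therefore asked for an iterative version of their procedure. The known remedies include iterated screening (Fan and Lv, 2008), forward regression (Wang, 2009), conditional screening (Barut et al., 2016) and screening through proxies (Sanyal and Prempeh, 2026). Without prior information, each needs some covariate to be visible at the start. With square integrable components this is automatic, because $\mathrm{Var}\,f(X)=\sum_j\mathrm{Cov}(f_j(X_j),f(X))$. But rank methods are meant for situations in which variances may not exist. Does additivity alone make some active covariates visible? If it does not, how many moments are needed, and what does iteration cost?

We answer both questions. Theorem 1 describes all patterns of marginal independence that an additive model can have. Without moment conditions, one may have to examine half of the active covariates together before any dependence on $Y$ appears. Half always suffices, and the phenomenon begins exactly at Cauchy tails. Theorems 2 and 4 give an iterative rank procedure and a classification step that work whenever the components have more than one moment. Theorem 3 shows that their sample size has the best possible order among procedures that admit covariates a bounded number at a time.

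The closest earlier work is in probability. Simons (1977) showed that the expectation of a sum of three variables is not determined by their marginal laws, although that of a sum of two is. Chen and Shepp (1983) found centered Cauchy variables whose sum is not centered. Puccetti et al.\ (2019) determined the constant values that a sum of standard Cauchy variables can take. Mixing two of their couplings makes a sum independent of each single summand, so that case is a consequence of their work. Theorem 1 treats overlapping sets of any size and gives an exact criterion. The same covering condition occurs in secure multiparty computation (Hirt and Maurer, 2000).

Lower bounds for sparse regression with nearly collinear designs were proved by Y.~Zhang et al.\ (2017) for separable penalties, and by Buhai et al.\ (2024) for efficient algorithms under a hardness assumption. Lecu\'e and Mendelson (2017) showed that heavy tails can defeat basis pursuit, and Zhou et al.\ (2026) gave robust gradient methods for heavy-tailed designs. Our lower bound is unconditional. It allows any measure of dependence and any transformation of the individual covariates, and it holds with a bounded number of active covariates.

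Section 2 gives the characterization. Section 3 presents the screening procedure and the matching lower bound, and Section 4 treats structure identification. Examples follow in Section 5. The proofs are in the Appendix.

\section{Marginal Independence}

In this section $\cA=\{1,\dots,s\}$ with $s\ge2$. The components are arbitrary measurable functions, and $f(X)$ is not almost surely constant. Write $X_A=(X_j)_{j\in A}$ and define the \emph{independence pattern} of the model by
\[
\cI=\{A\subseteq\cA:\ X_A\text{ is independent of }Y\}.
\]
Every measure of dependence between $X_A$ and $Y$ vanishes for $A\in\cI$.

\bigskip
\noindent\textbf{Theorem 1.} \emph{Fix any error distribution. Let $\cF$ be a nonempty family of subsets of $\cA$ that is closed under taking subsets.}
\begin{enumerate}
\item[(i)] \emph{Some additive model has $\cI=\cF$ if and only if}
\begin{equation}\label{cover}
A\cup A'\ne\cA\qquad\text{for all }A,A'\in\cF.
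\end{equation}
\emph{The model can be chosen so that $f_j(x)=x$, the vector $X_\cA$ has a density on $\R^s$, and $P(|X_j|>x)=O(1/x)$.}
\item[(ii)] \emph{Some additive model satisfying}
\begin{equation}\label{tail}
\liminf_{x\to\infty}\ x\sum_{j\in\cA}P\big(|f_j(X_j)|>x\big)=0
\end{equation}
\emph{has $\cI=\cF$ if and only if $\bigcup_{A\in\cF}A\ne\cA$.}
\end{enumerate}

Integrable components satisfy (\ref{tail}), so they leave at least one covariate dependent on $Y$, whatever the errors are. On the other hand, the family of all sets of size at most $D$ satisfies (\ref{cover}) exactly when $s\ge2D+1$.

The construction rests on a function $\Lambda$ on $\R^s$ that behaves like the median. Adding a constant to every coordinate of $t$ adds it to $\Lambda(t)$, and $\Lambda(t)=0$ whenever the support of $t$ belongs to $\cF$. We choose $\Lambda$ and a seminorm $N$ so that $\exp\{-N(t)+iw\Lambda(t)\}$ is a characteristic function for all $|w|\le1$. The coordinates of the resulting vector add up to $w$, yet its margins indexed by $\cF$ do not depend on $w$.

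\section{Screening Procedure}

Let $(X',\varepsilon')$ be an independent copy of $(X,\varepsilon)$. Put $\xi=\varepsilon-\varepsilon'$ and $\Delta g=g(X)-g(X')$. Since $\xi$ is symmetric,
\[
\Gamma(u):=E\big(|\xi+u|-|\xi|\big)=E\big(|u|-|\xi|\big)_+ .
\]
This function is even and convex, and $0\le\Gamma(u)\le|u|$. We measure the error of a fit $g$ by
\[
\cE(g)=E\,\Gamma(\Delta f-\Delta g).
\]
It is the increase in the Gini mean difference of the residuals when $g$ replaces $f$, and it is defined for every error law.

For each $j$, let $h_{j1},\dots,h_{jK}$ be known functions of $x_j$, with $h_{j1}$ linear. Write $g_\theta=\sum_{j,k}\theta_{jk}h_{jk}$. Given $0<q\le2$ and $B\ge\omega>0$, we use the following conditions.

\medskip
\noindent C1. For all $j,k$ we have $E|h_{jk}(X_j)|^q\le1$. There are $\mu\in\R$ and $\theta^*$ with
\[
\|\theta^*\|_1\le B,\qquad E\big|f(X)-\mu-g_{\theta^*}(X)\big|\le\omega/25.
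\]
Here $\theta^*_{jk}=0$ for all $k$ if $f_j=0$, and for all $k\ge2$ if $f_j$ is linear.

\medskip
\noindent C2. If $f_j\neq0$, then $\cE(g)\ge\omega$ for every additive $g$ whose $j$th component is zero. If $f_j$ is nonlinear, then $\cE(g)\ge\omega$ for every additive $g$ whose $j$th component is linear.

\medskip
Condition C2 says that the other covariates cannot replace an effect. It places no requirement on marginal signals.

For $q>1$, set
\[
\eta=\omega/25,\qquad \tau=(B/\eta)^{1/(q-1)},\qquad m=\tau^q=(25B/\omega)^{q/(q-1)}.
\]
Let $\bar h_{jk}$ be $h_{jk}$ clipped to $[-\tau,\tau]$, and let $e_i(\theta)=Y_i-\sum_{j,k}\theta_{jk}\bar h_{jk}(X_{ij})$. Put $\rho(u)=(u^2+\eta^2)/(2\eta)$ for $|u|\le\eta$, and $\rho(u)=|u|$ otherwise. Then $\rho'$ is a smoothed sign, and
\[
R_i(\theta)=\frac1{n-1}\sum_{l\ne i}\rho'\big(e_i(\theta)-e_l(\theta)\big)
\]
is a smoothed and centered rank of the $i$th residual. The screening utility is
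\[
\hat r_{jk}(\theta)=\frac1n\sum_{i=1}^n\bar h_{jk}(X_{ij})R_i(\theta).
\]
Start from $\theta^0=0$ and let $d=\lceil64m\rceil$. For $t=0,\dots,d-1$, choose the pair $(j_t,k_t)$ that maximizes $|\hat r_{jk}(\theta^t)|$, breaking ties in a fixed order, and update
\begin{equation}\label{update}
\theta^{t+1}=\frac{t}{t+2}\,\theta^t+\frac{2B}{t+2}\,\mathrm{sign}\big(\hat r_{j_tk_t}(\theta^t)\big)\,\mathbf e_{j_tk_t},
\end{equation}
where $\mathbf e_{jk}$ is a coordinate vector. The retained set is $\hat\cA=\{j_0,\dots,j_{d-1}\}$.

\bigskip
\noindent\textbf{Theorem 2.} \emph{Let $n\ge2$ and assume C1 and C2 with $1<q\le2$. Then, for every error distribution,}
\[
P(\cA\subseteq\hat\cA)\ge1-3pK\exp\Big(-\frac{n}{384\,m}\Big).
\]

Thus $n\ge768\,m\log(pK)$ makes the failure probability at most $3/(pK)$. If also $p\ge n$, then $|\hat\cA|\le n/\log n$, the customary screening size. The ingredients of this theorem are standard. Update (\ref{update}) is the algorithm of Frank and Wolfe (1956), applied to a smoothed form of the rank dispersion of Jaeckel (1972). The analysis combines an $\ell_1$ argument in the manner of Greenshtein and Ritov (2004) with truncation as in Fan et al.\ (2021).

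The exponent $q/(q-1)$ diverges as $q\downarrow1$. We now show that a better choice of utility cannot prevent this. Regard a procedure as a rule that selects a set $\hat\cA(J)\subseteq J$ from the responses and the covariates in $J$, for each $J\subseteq\{1,\dots,p\}$. Its output is $\hat\cA=\hat\cA(\{1,\dots,p\})$. We say that it has \emph{order $D$} if, for all disjoint nonempty $J$ and $J'$,
\begin{equation}\label{order}
\hat\cA(J\cup J')\cap J'\ne\emptyset
\iff
\hat\cA(J\cup A)\cap A\ne\emptyset\ \text{ for some }A\subseteq J',\ |A|\le D.
\end{equation}
In words, a group of new covariates gains entry exactly when at most $D$ of them could do so on their own.

For instance, suppose that each step scores all nonempty sets of at most $D$ covariates and recruits a prescribed number of the best, with ties broken in a fixed order. The score may be any function of the responses, the candidate set and the covariates already recruited. Let $\hat\cA$ contain every covariate ever recruited. The runs on $J$ and on $J\cup J'$ agree until a candidate meeting $J'$ is recruited. This happens exactly when, at some step of the run on $J$, one such candidate would be recruited in competition with the candidates inside $J$ alone. Hence (\ref{order}) holds.

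This covers marginal, conditional and iterated screening, forward regression, componentwise boosting, greedy regression trees and procedure (\ref{update}). Minimizing a differentiable convex loss plus a sum of convex penalties, one for each covariate, also has order one when the minimizers are unique. The reason is that the optimality conditions are checked one covariate at a time.

\bigskip
\noindent\textbf{Theorem 3.} \emph{Fix $D\ge1$ and $0<q\le2$, and put $s=2D+1$. There are constants $c,C>0$, depending only on $D$ and $q$, with the following property. Let $B\ge C\omega$ and $p\ge2s$, and take any error law with $P(|\xi|\le\omega)\ge1/2$. Define}
\[
M=\begin{cases}c\,(B/\omega)^{q/(q-1)},&1<q\le2,\\ \exp(cB/\omega),&q=1,\\ \infty,&0<q<1.\end{cases}
\]
\emph{For every $n$ and every procedure of order $D$ that retains at most $d$ covariates, there is a model satisfying C1 and C2, with $s$ linear components and all others zero, in which}
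\[
P(\hat\cA\cap\cA\ne\emptyset)\le C\sqrt{d/p}\ \exp(Cn/M).
\]
\emph{This holds even if the procedure knows the distributions of $X$ and $\varepsilon$.}

\bigskip
If $d\le\sqrt p$ and $n\le M\log p/(8C)$, the probability of retaining even one active covariate is at most $Cp^{-1/8}$. Consequently, for $1<q\le2$, $K\le p$ and $\lceil64m\rceil\le d\le\sqrt p$, the sample size that procedures of any fixed order need for sure screening is
\[
n\asymp(B/\omega)^{q/(q-1)}\log p .
\]

The data themselves carry enough information much earlier. The design in the proof satisfies $P(t^TX\ne0)\ge1/2$ for every $t\ne0$. When $\varepsilon=0$, Theorem D of Lecu\'e and Mendelson (2017) then shows that the sparsest exact linear fit is the true model, with high probability, from $O(s\log p)$ observations. That bound does not involve $q$ or $B/\omega$.

\section{Structure Identification}

The second step uses the same observations. Define
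\[
L_n(\theta)=\frac1{n(n-1)}\sum_{i\ne l}\rho\big(e_i(\theta)-e_l(\theta)\big).
\]
Let $\hat L$ be the minimum of $L_n$ over all $\theta$ with $\|\theta\|_1\le B$ that involve only covariates in $\hat\cA$. For $j\in\hat\cA$, let $\hat L^0_j$ be the minimum under the further constraint $\theta_{jk}=0$ for all $k$. Let $\hat L^1_j$ be the minimum under the further constraint $\theta_{jk}=0$ for $k\ge2$. These are convex programs.

Declare $f_j$ zero if $j\notin\hat\cA$ or $\hat L^0_j-\hat L\le\omega/2$. Otherwise, declare it linear if $\hat L^1_j-\hat L\le\omega/2$, and nonlinear if not.

\bigskip
\noindent\textbf{Theorem 4.} \emph{Under the conditions of Theorem 2, all $p$ components are classified correctly with probability at least $1-3pK\exp\{-n/(384m)\}$.}

\section{Examples}

\textbf{Example 1.} Let $s=2D+1$, and apply Lemma 2 of the Appendix to the sets of size at most $D$. Take $W$ uniform on $[-1,1]$. Given $W$, draw $s!$ independent vectors from the law $P_W$ of that lemma, apply a different permutation of the coordinates to each, and average them. By homogeneity, this replaces $N$ and $\Lambda$ by their averages over permutations. After rescaling, we obtain standard Cauchy variables $U_1,\dots,U_s$ that have a joint density and satisfy $\sum_jU_j=c_DW$ with $c_D>0$. Any $D$ of them are independent of $W$. With $X_j=\arctan U_j$, the model is
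\[
Y=\tan X_1+\dots+\tan X_{2D+1}+\varepsilon .
\]
The covariates are uniform, $f(X)$ is bounded and the errors may be normal, so no observed variable has heavy tails. Nevertheless $Y$ is independent of every $D$ covariates.

\medskip
\noindent\textbf{Example 2.} The hidden signal need not shrink as the model grows. Take $r$ copies of the vector $U$ in Example 1, conditionally independent given the same $W$, and let $f$ be the average of the $rs$ coordinates. Then $f=c_DW/s$ for every $r$. For fixed $D$, this is of the same order as an average of independent standard Cauchy variables. Any set with at most $D$ covariates from each copy is independent of $Y$.

\medskip
\noindent\textbf{Example 3.} Condition C1 covers nonparametric components. Suppose $E|X_j|^q\le1$ and $f_j(x)=\beta_jx+g_j(u(x))$, where $u:\R\to[0,1]$ is known, $g_j$ is absolutely continuous with $g_j'\in L_2[0,1]$, and $g_j=0$ unless $f_j$ is nonlinear. Take $h_{j1}(x)=x$ and $h_{jk}(x)=\cos\{\pi(k-1)u(x)\}$ for $k\ge2$. By the Cauchy--Schwarz inequality, the cosine coefficients of $g_j$ of frequency at least $K\geq1$ have absolute sum at most $K^{-1/2}\|g_j'\|_2$. Hence C1 holds for any $B\ge\sum_j(|\beta_j|+\|g_j'\|_2)$, with $K=\lceil(25B/\omega)^2\rceil$.

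\section*{Discussion}

Ranks remove all moment conditions on the errors of an additive model, but they cannot remove those on the components. With more than one moment, iteration finds the covariates that are jointly but not marginally important, at the cost given by Theorems 2 and 3. With Cauchy tails, a sum can conceal its terms from every measure of dependence that involves fewer than half of them.

The results have three limitations. First, Theorem 3 concerns procedures of bounded order and not all polynomial time algorithms. A method that learns the blocks of our design and then fits each block jointly escapes it. Second, the sample size is optimal in the worst case over C1 and C2, and favorable designs can need much less. Third, the procedure uses $q$, $B$ and $\omega$. Choosing these from the data, and finding how the constant $c_D$ of Example 1 must decay with $D$, are left open.

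\section*{Appendix}

We write $\varphi_Z$ for the characteristic function of $Z$, $\R^A$ for the vectors of $\R^s$ supported in $A$, and $\mathbf1$ for the vector of ones.

\bigskip
\noindent\textbf{Lemma 1.} \emph{Let $H$ be a homogeneous cubic polynomial on $\R^k$, and give $H(z)/|z|^2$ the value $0$ at $z=0$. There is a seminorm $N_H$ such that $\exp\{-N_H(z)+iwH(z)/|z|^2\}$ is a characteristic function for every $w\in[-1,1]$.}

\medskip
\noindent\textbf{Proof:} Let $G$ be standard normal on $\R^k$, with density $\phi$. Define the odd polynomial $\tilde H$ by $H(\partial)\phi=\tilde H\phi$. Integration by parts gives
\begin{equation}\label{sine}
E\big[\tilde H(G)\sin(z^TG)\big]=H(z)e^{-|z|^2/2}.
\end{equation}
Since $|\tilde H|+w\tilde H\ge0$, for each $a>0$ the function
\[
\Psi_a(z)=\int_a^\infty E\Big[\big(|\tilde H(G)|+w\tilde H(G)\big)\big(e^{irz^TG}-1\big)\Big]\frac{dr}{r^2}
\]
is the exponent of a compound Poisson law. By the symmetry of $G$ and (\ref{sine}),
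\[
\Psi_a(z)=-\int_a^\infty E\big[|\tilde H(G)|\{1-\cos(rz^TG)\}\big]\frac{dr}{r^2}
+iwH(z)\int_a^\infty re^{-r^2|z|^2/2}\,dr
\]
for $z\neq0$. As $a\downarrow0$, this tends to $-N_H(z)+iwH(z)/|z|^2$, where $N_H(z)=\frac\pi2E|\tilde H(G)\,z^TG|$. The limit is continuous at $0$, so L\'evy's continuity theorem applies. \done

\noindent\textbf{Lemma 2.} \emph{Let $\cF$ be nonempty and satisfy (\ref{cover}). There are a seminorm $N$, a real function $\Lambda$ and laws $P_w$ on $\R^s$, $|w|\le1$, with these properties.}
\begin{enumerate}
\item[(a)] \emph{$P_w$ has characteristic function $\exp\{-N(t)+iw\Lambda(t)\}$.}
\item[(b)] \emph{$\Lambda(at)=a\Lambda(t)$ for $a\in\R$, and $\Lambda=0$ on $\R^A$ for every $A\in\cF$.}
\item[(c)] \emph{If $U\sim P_w$, then $\sum_jU_j=w$, and any $s-1$ coordinates of $U$ have a positive density.}
\item[(d)] \emph{$P_w(\max_j|U_j|>x)\le C_1/x$, where $C_1$ depends only on $s$ and $\cF$.}
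\end{enumerate}

\noindent\textbf{Proof:} By (\ref{cover}), the complements $A^c=\cA\setminus A$ of the members of $\cF$ are nonempty and intersect pairwise. For $A\in\cF$, fix $j_A\in A^c$ and put
\[
Q_A(t)=\sum_{j,k\in A^c}(t_j-t_k)^2 .
\]
For a nonempty subfamily $\cG\subseteq\cF$, put $Q_\cG=\sum_{A\in\cG}Q_A$ and $S_\cG=\bigcup_{A\in\cG}A^c$, and fix $j_\cG\in S_\cG$. Because the complements intersect pairwise, $Q_\cG(t)=0$ exactly when $t$ is constant on $S_\cG$. Define
\[
\Lambda_\cG(t)=
\begin{cases}\sum_{A\in\cG}Q_A(t)\,t_{j_A}\big/Q_\cG(t),&Q_\cG(t)>0,\\[2pt] t_{j_\cG},&Q_\cG(t)=0,\end{cases}
\qquad
\Lambda=\sum_{\emptyset\ne\cG\subseteq\cF}(-1)^{|\cG|-1}\Lambda_\cG .
\]

We first prove (b). Homogeneity is clear. Let $A\in\cF$ and $t\in\R^A$. Then $t$ vanishes on $A^c$, so $Q_A(t)=0$ and $\Lambda_{\{A\}}(t)=0$. Pair each nonempty $\cG$ not containing $A$ with $\cG'=\cG\cup\{A\}$. If $Q_\cG(t)>0$, then $\Lambda_\cG(t)=\Lambda_{\cG'}(t)$. If $Q_\cG(t)=0$, then $t$ is constant on $S_{\cG'}\supseteq A^c$, hence zero there, and both values are $0$. The two terms carry opposite signs, so $\Lambda(t)=0$.

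Next write $Q_\cG(t)=|T_\cG t|^2$, where $T_\cG$ maps $\R^s$ linearly onto $\R^{|S_\cG|-1}$. The cubic polynomial $\sum_{A\in\cG}Q_A(t)(t_{j_A}-t_{j_\cG})$ is unchanged when a vector constant on $S_\cG$ is added to $t$. It therefore equals $H_\cG(T_\cG t)$ for a homogeneous cubic $H_\cG$, and
\[
\Lambda_\cG(t)=t_{j_\cG}+H_\cG(T_\cG t)/|T_\cG t|^2 .
\]
Let $Z_\cG$ have the law given by Lemma 1 for the polynomial $(-1)^{|\cG|-1}H_\cG$ and the parameter $w$. When $|S_\cG|=1$, this vector is omitted. Let $Z_{jk}$, $j<k$, be standard Cauchy, with all these variables independent. Define $P_w$ as the law of
\[
U=w\sum_{\cG}(-1)^{|\cG|-1}\mathbf e_{j_\cG}+\sum_\cG T_\cG^TZ_\cG+\sum_{j<k}Z_{jk}(\mathbf e_j-\mathbf e_k).
\]
Multiplying the characteristic functions gives (a).

Since $T_\cG\mathbf1=0$ and $\sum_\cG(-1)^{|\cG|-1}=1$, the coordinates of $U$ add up to $w$. After coordinate $j$ is deleted, the terms of the last sum that involve $j$ form $s-1$ independent Cauchy coordinates, independent of the remaining terms. This proves (c). Finally, (a) and homogeneity give $|1-\varphi_{U_j}(u)|\le\{N(\mathbf e_j)+|\Lambda(\mathbf e_j)|\}|u|$. The inequality $P(|U_j|>x)\le\frac x2\int_{-2/x}^{2/x}|1-\varphi_{U_j}(u)|\,du$ then yields (d). \done

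\noindent\textbf{Proof of Theorem 1:} Write $W=f(X)$.

\emph{Necessity in (i).} Suppose two members of $\cI$ cover $\cA$. Then some set $A$ and its complement both belong to $\cI$. Put $W_1=\sum_{j\in A}f_j(X_j)$ and $W_2=W-W_1$. Since $W_1$ is independent of $Y$,
\[
\varphi_\varepsilon(u)\varphi_{W_2}(u)=Ee^{iu(Y-W_1)}=\varphi_\varepsilon(u)\varphi_W(u)\varphi_{W_1}(-u).
\]
Near $u=0$ none of these factors vanishes, so $|\varphi_{W_2}|=|\varphi_W||\varphi_{W_1}|$ there. The same holds with $W_1$ and $W_2$ exchanged. Hence $|\varphi_W|=1$ near $0$ and $W$ is constant, a contradiction.

\emph{Necessity in (ii).} Suppose every $X_j$, $j\in\cA$, is independent of $Y$. The function
\[
\psi(w)=E\arctan(w+\varepsilon)-E\arctan Y
\]
is continuous, strictly increasing and bounded by $\pi$, and $E\psi(W)=0$. Thus $\psi(w_0)=0$ for some $w_0$. For bounded $g$ we have $E[\psi(W)g(X_j)]=\mathrm{Cov}(\arctan Y,g(X_j))=0$. Therefore $E[\psi(W)(W^{(x)}-w_0)]=0$, where $W^{(x)}=\sum_jf_j(X_j)I(|f_j(X_j)|\le x)$. On the event $F_x=\{\max_j|f_j(X_j)|\le x\}$ we have $W^{(x)}=W$, and always $|W^{(x)}|\le sx$. It follows that
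\[
E\big[\psi(W)(W-w_0)I(F_x)\big]\le\pi(sx+|w_0|)\sum_jP\big(|f_j(X_j)|>x\big).
\]
The variable $\psi(W)(W-w_0)$ is positive unless $W=w_0$. Monotone convergence and (\ref{tail}) give $W=w_0$ almost surely, a contradiction.

\emph{Sufficiency in (i).} Lemma 2 hides the sets in $\cF$. To make all other sets visible, we add the secret sharing scheme of Ito et al.\ (1987). Let $\sigma_A$, $A\in\cF$, be independent fair signs, and put $V=\prod_A\sigma_A$. Let $Z_j\in[0,1]$ be a one-to-one encoding of $(\sigma_A:j\notin A)$. If $A\in\cF$, then $Z_A$ does not involve $\sigma_A$ and is independent of $V$. If $A\notin\cF$, then $A$ is contained in no member of $\cF$, so $Z_A$ determines all the signs and hence $V$.

Let $W=(V+W_0)/4$, where $W_0$ is uniform on $[-1,1]$ and independent of the signs. Fix $0<\delta\le1/(2s)$. Given these variables, draw $U$ from $P_w$ with $w=W-\delta\sum_jZ_j$. Set
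\[
X=U+\delta Z,\qquad Y=\sum_jX_j+\varepsilon=W+\varepsilon .
\]
By (c) and (d), $X$ has a density and the stated tails. For $A\in\cF$, properties (a) and (b) show that $U_A$ is independent of $(W,Z)$. As $Z_A$ is independent of $W$, we get $A\in\cI$.

Now let $A\notin\cF$. By (a),
\begin{equation}\label{joint}
Ee^{iuY+it^TX}=\varphi_\varepsilon(u)e^{-N(t)}\,E\exp\big\{i(u+\Lambda(t))W+i\delta(t-\Lambda(t)\mathbf1)^TZ\big\}.
\end{equation}
Suppose first that $\Lambda=0$ on $\R^A$. If $X_A$ were independent of $Y$, then (\ref{joint}) with a small $u\ne0$ would give $E[Ve^{i\delta t^TZ}]=0$ for all $t\in\R^A$. This means $E(V\mid Z_A)=0$, which is false.

Otherwise, use homogeneity to choose $t\in\R^A$ such that $u=-\Lambda(t)$ is nonzero and $\varphi_\varepsilon(u)\ne0$. By (\ref{joint}), as $\delta\to0$,
\[
\frac{Ee^{iuY+it^TX}-Ee^{iuY}\,Ee^{it^TX}}{\varphi_\varepsilon(u)e^{-N(t)}}\longrightarrow1-|\varphi_W(u)|^2>0 .
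\]
There are finitely many sets $A$, so $\cI=\cF$ for all small $\delta$.

\emph{Sufficiency in (ii).} Suppose no member of $\cF$ contains the index $1$. Let $P_w$ be the law of $w\mathbf e_1+\sum_{j<k}G_{jk}(\mathbf e_j-\mathbf e_k)$, with independent standard normal $G_{jk}$. Then (a)--(c) hold with $\Lambda(t)=t_1$ and a quadratic form $N$. The preceding argument did not use that $N$ is a seminorm, so it applies again. The components now have all moments. \done

\noindent\textbf{Proof of Theorem 2:} Put $b_{jk}=B\bar h_{jk}/\eta$. Condition C1 and the choice of $\tau$ give
\begin{equation}\label{clip}
E|h_{jk}-\bar h_{jk}|\le\tau^{1-q}=\eta/B,\qquad |b_{jk}|\le m,\qquad Eb_{jk}^2\le\tau^{2q-2}\tau^{2-q}=m .
\end{equation}
We proceed in two steps.

First, we compare $L_n$ with $\cE$. The integrand below is bounded in absolute value by an integrable variable, so we may define
\[
L(\theta)=E\big[\rho(\xi+\Delta f-\theta^T\Delta\bar h)-|\xi|\big],\qquad
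Z_n=\sup_{\|\theta\|_1\le B}\big|L_n(\theta)-L_n(0)-L(\theta)+L(0)\big| .
\]
A U-statistic of order two is an average, over permutations of the sample, of means over $\nu=\lfloor n/2\rfloor$ independent pairs (Hoeffding, 1963). By Jensen's inequality, it suffices to bound the exponential moment for one such mean.

We symmetrize with independent fair signs $\sigma_i$ and use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It states that
\[
E\,\Phi\Big(\tfrac12\sup_{v\in T}\Big|\sum_i\sigma_i\chi_i(v_i)\Big|\Big)\le E\,\Phi\Big(\sup_{v\in T}\Big|\sum_i\sigma_iv_i\Big|\Big)
\]
for bounded $T$, nonnegative convex increasing $\Phi$, and 1-Lipschitz $\chi_i$ with $\chi_i(0)=0$. Let $\Delta_i$ denote the difference within the $i$th pair. Since $\rho$ is 1-Lipschitz, for $x=1/(16m)$ we obtain
\[
E\exp\Big(\frac{\nu xZ_n}{4\eta}\Big)\le E\exp\Big(x\max_{j,k}\Big|\sum_{i=1}^\nu\sigma_i\Delta_ib_{jk}\Big|\Big)\le2pK\,e^{2\nu mx^2}.
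\]
The last step uses $|\Delta_ib_{jk}|\le2m$, $E(\Delta_ib_{jk})^2\le2m$, and $\cosh y\le1+y^2$ for $|y|\le1$. By Markov's inequality,
\[
P(Z_n>\eta)\le2pKe^{-\nu/(128m)}\le2pKe^{-n/(384m)} .
\]
The variables $b_{jk}^2/m^2$ lie in $[0,1]$ and have mean at most $1/m$. Chernoff's bound gives $P\{n^{-1}\sum_ib_{jk}^2(X_{ij})>2m\}\le e^{-n/(3m)}$. Hence the event
\[
\Omega=\Big\{Z_n\le\eta,\ \ \max_{j,k}\frac1n\sum_ib_{jk}^2(X_{ij})\le2m\Big\}
\]
has probability at least $1-3pKe^{-n/(384m)}$.

Since $0\le\rho(u)-|u|\le\eta/2$, (\ref{clip}) gives $|L(\theta)-\cE(g_\theta)|\le5\eta/2$ for $\|\theta\|_1\le B$. Put $c_n=L_n(0)-L(0)$. On $\Omega$ we then have
\begin{equation}\label{unif}
\sup_{\|\theta\|_1\le B}\big|L_n(\theta)-c_n-\cE(g_\theta)\big|\le4\eta .
\end{equation}
Also $\cE(g_{\theta^*})\le2\eta$, by C1.

Second, we bound the optimization error on $\Omega$. We have $\partial L_n/\partial\theta_{jk}=-2\hat r_{jk}$. So (\ref{update}) moves a fraction $\alpha_t=2/(t+2)$ of the way to a minimizer of the linearization of $L_n$ over the $\ell_1$ ball. If $\|v\|_1\le2B$, the average of $\{v^T(\bar h(X_i)-\bar h(X_l))\}^2$ over $i\ne l$ is at most
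\[
4B^2\cdot4\max_{j,k}\frac1n\sum_i\bar h_{jk}^2(X_{ij})\le32\eta^2m .
\]
The function $L_n$ is convex and $\rho'$ is $(1/\eta)$-Lipschitz. Therefore $\delta_t=L_n(\theta^t)-\min_{\|\theta\|_1\le B}L_n(\theta)$ satisfies
\[
\delta_{t+1}\le(1-\alpha_t)\delta_t+16\eta m\alpha_t^2 .
\]
Induction gives $\delta_t\le64\eta m/(t+2)$ for $t\ge1$, so $\delta_d\le\eta$. By (\ref{unif}),
\[
\cE(g_{\theta^d})\le\cE(g_{\theta^*})+9\eta\le11\eta<\omega .
\]
The function $g_{\theta^d}$ is additive and involves only covariates in $\hat\cA$. Condition C2 now forces $\cA\subseteq\hat\cA$. \done

\noindent\textbf{Proof of Theorem 3:} All constants depend only on $D$ and $q$.

\emph{The models.} Apply Lemma 2 to the sets of size at most $D$. Let $V$ be a fair sign and, given $V$, let $U\sim P_V$. Put $U^M=U$ if $\max_j|U_j|\le M$. Otherwise redraw from $P_V$ until this inequality holds, and call the result $U^M$. For $M\ge2C_1$ this is well defined, and
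\begin{equation}\label{couple}
\sum_jU_j^M=V,\qquad P(U^M\ne U\mid V)\le C_1/M\le1/2 .
\end{equation}
Form $r=\lfloor p/s\rfloor$ disjoint blocks $S_1,\dots,S_r$ of $s$ covariates each. Let $(V_l,X_{S_l})$ be independent copies of $(V,U^M)$. Any remaining covariates are independent and uniform on $[-1,1]$. Let $V_0$ be a further independent fair sign. For $l=0,\dots,r$, let $\mathbb P_l$ be the law of the sample when
\[
Y=aV_l+\varepsilon ,
\]
with $a$ chosen below. For $l\ge1$, this is the linear model $Y=a\sum_{j\in S_l}X_j+\varepsilon$. The law of $X$ does not depend on $l$.

\emph{Condition C2.} Fix $j$, and let $\pi_+$ and $\pi_-$ be the densities of $(U^M_k)_{k\ne j}$ given $V=1$ and $V=-1$. For $M=\infty$ both are positive by (c), so $\int\min(\pi_+,\pi_-)\ge2\beta$ for a constant $\beta>0$. By (\ref{couple}), this integral is at least $\beta$ once $M$ exceeds a constant.

Let $j\in S_l$, and let $g$ be any function that does not depend on $x_j$. Condition on $X'$ and on all coordinates of $X$ except the $j$th. Then $\Delta f-\Delta g=aV_l-y$ for a fixed number $y$. Since $\Gamma$ is even and convex, $\Gamma(a-y)+\Gamma(-a-y)\ge2\Gamma(a)$. Therefore
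\[
\cE(g)\ge\beta\,\Gamma(a)\ge\beta(a-\omega)/2 .
\]
Taking $a=(1+2/\beta)\omega$ gives C2.

\emph{Condition C1.} By (\ref{couple}) and (d),
\[
E|U_j^M|^q\le2q\int_0^Mx^{q-1}\min(1,C_1/x)\,dx .
\]
So for $M\ge3$ every covariate satisfies $E|X_j|^q\le\kappa^q$, where $\kappa$ equals $C_2M^{(q-1)/q}$, $C_2\log M$ or $C_2$ according as $q>1$, $q=1$ or $q<1$. Take $K=1$ and $h_{j1}(x)=x/\kappa$. The true coefficients then have $\ell_1$ norm $sa\kappa$. Choose $c$ small and then $C$ large. For $B\ge C\omega$, this gives $sa\kappa\le B$ and makes $M$ exceed the constants required above.

\emph{The probability bound.} Let $F_l=\{\hat\cA\cap S_l\ne\emptyset\}$. At most $d$ of these events occur at once, so some $l\ge1$ has $\mathbb P_0(F_l)\le d/r$. Fix this $l$, and let $J$ be the complement of $S_l$. By (\ref{order}),
\[
F_l=\bigcup_{A\subseteq S_l,\ |A|\le D}F_{l,A},\qquad F_{l,A}=\{\hat\cA(J\cup A)\cap A\ne\emptyset\}.
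\]
In particular $\mathbb P_0(F_{l,A})\le d/r$. The event $F_{l,A}$ depends only on the observations of $(Y,X_A,X_J)$.

Put $\zeta(x)=E(V_l\mid X_A=x)$, and identify $S_l$ with $\{1,\dots,s\}$. By Lemma 2, $U_A$ is independent of $V$. Hence (\ref{couple}) gives
\[
E\zeta(X_A)^2\le E|\zeta(X_A)|
=E\big[V\{\mathrm{sign}\,\zeta(U^M_A)-\mathrm{sign}\,\zeta(U_A)\}\big]\le2C_1/M .
\]
The law of $(V_l,X_A)$ has density $1+v\zeta(x)$ with respect to the law of $(V_0,X_A)$, and both pairs are independent of $(\varepsilon,X_J)$. For $n$ observations, the likelihood ratio therefore has second moment $\{1+E\zeta(X_A)^2\}^n\le e^{2C_1n/M}$. By the Cauchy--Schwarz inequality,
\[
\mathbb P_l(F_{l,A})\le\sqrt{d/r}\ e^{C_1n/M}.
\]
Sum over the at most $2^s$ sets $A$, use $r\ge p/(2s)$, and enlarge $C$ if necessary. \done

\noindent\textbf{Proof of Theorem 4:} Work on the event $\Omega$ from the proof of Theorem 2. There $\cA\subseteq\hat\cA$, so $\theta^*$ is feasible for the program defining $\hat L$. By (\ref{unif}),
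\[
c_n-4\eta\le\hat L\le c_n+6\eta .
\]
Let $j\in\hat\cA$. If $f_j=0$, then $\theta^*$ is also feasible for $\hat L_j^0$, so $\hat L_j^0-\hat L\le10\eta<\omega/2$. If $f_j\ne0$, then C2 and (\ref{unif}) give $\hat L_j^0\ge c_n+\omega-4\eta$, so $\hat L_j^0-\hat L\ge\omega-10\eta>\omega/2$. The same two bounds hold for $\hat L_j^1-\hat L$ according as $f_j$ is linear or nonlinear. \done

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. \emph{J. Amer. Statist. Assoc.} 111.
\item Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.
\item B\"uhlmann, P., Kalisch, M. and Maathuis, M. H. (2010). Variable selection in high-dimensional linear models: partially faithful distributions and the PC-simple algorithm. \emph{Biometrika} 97.
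\item Chen, R. and Shepp, L. A. (1983). On the sum of symmetric random variables. \emph{Amer. Statist.} 37.
\item Fan, J., Feng, Y. and Song, R. (2011). Nonparametric independence screening in sparse ultra-high-dimensional additive models. \emph{J. Amer. Statist. Assoc.} 106.
\item Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. \emph{J. R. Stat. Soc. B} 70.
\item Fan, J., Wang, W. and Zhu, Z. (2021). A shrinkage principle for heavy-tailed data: high-dimensional robust low-rank matrix recovery. \emph{Ann. Statist.} 49.
\item Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. \emph{Naval Res. Logist. Quart.} 3.
\item Genovese, C., Jin, J. and Wasserman, L. (2009). Revisiting marginal regression. arXiv:0911.4080.
\item Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. \emph{Bernoulli} 10.
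\item He, X., Wang, L. and Hong, H. G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. \emph{Ann. Statist.} 41.
\item Hirt, M. and Maurer, U. (2000). Player simulation and general adversary structures in perfect multiparty computation. \emph{J.~Cryptology} 13.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.
\item Ito, M., Saito, A. and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. \emph{Proc. IEEE Globecom}.
\item Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. \emph{Ann. Math. Statist.} 43.
\item Kazemi, M., Shahsavani, D. and Arashi, M. (2017). A sure independence screening procedure for ultra-high dimensional partially linear additive models. arXiv:1708.08604.
\item Lecu\'e, G. and Mendelson, S. (2017). Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19; arXiv:1401.2188.
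\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. \emph{Ann. Statist.} 40.
\item Lian, H., Liang, H. and Ruppert, D. (2015). Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. \emph{Statist. Sinica} 25.
\item Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2019). Centers of probability measures without the mean. \emph{J. Theoret. Probab.} 32.
\item Sanyal, N. and Prempeh, P. N. (2026). Structured screen-and-select for ultra-high-dimensional variable selection. arXiv:2609.24945.
\item Simons, G. (1977). An unexpected expectation. \emph{Ann. Probab.} 5.
\item Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 104.
\item Zhang, J., Liu, Y. and Wu, Y. (2017). Correlation rank screening for ultrahigh-dimensional survival data. \emph{Comput. Statist. Data Anal.} 108.
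\item Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11.
\item Zhou, K., Zhang, X., Zhang, W. and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
\end{list}}

\end{document}
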